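\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\Diag}{diag}
\DeclareMathOperator{\Vol}{vol}
\newcommand{\hQ}{\hat{\bm Q}}
\newcommand{\hN}{\hat{\bm N}}
\newcommand{\hP}{\hat{\bm P}}
\newcommand{\hR}{\hat{\bm R}}
\newcommand{\PS}{\bm P_S^{\perp}}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{Problem}{\textbf{Problem}}
\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Lemma}{\textbf{Lemma}}

\begin{document}

\title{A Short Proof of the Performance Guarantee for the Volume-Correlation Subspace Detector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal from a known subspace is hard to detect when the samples also contain clutter from an unknown subspace. Shi, Zhang and Wang proposed the volume-correlation detector for this task, and their main theorem says how many noisy samples bring its output close to the noiseless value. Their proof uses the limiting law of the individual sample eigenvectors, a concentration lemma, perturbation bounds for determinants and two rank computations. In this paper we prove the theorem by bounding a single angle. The eigenvector equation controls this angle by one block of the sample covariance matrix, and that block is conditionally Gaussian for every sample size. The proof needs only second moments of the signal and gives an explicit constant in the probability bound. When the target is present, it also doubles the exponent in the bound on the volume.
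\end{abstract}

\section{Introduction}

The following detection problem arises in radar, sonar and communication whenever the receiver has no target-free data from which to learn the clutter.

\begin{Problem}\label{prob}
Let $\bm H_S\subset\mathbb R^n$ be a known target subspace and $\bm H_C\subset\mathbb R^n$ an unknown clutter subspace, with $\bm H_S\cap\bm H_C=\{0\}$. From samples $\bm r_t=\bm y_t+\bm w_t$, $t=1,\dots,m$, where $\bm w_t$ is white Gaussian noise, decide whether the $\bm y_t$ are drawn from $\bm H_S\oplus\bm H_C$ or from $\bm H_C$ alone.
\end{Problem}

If $\bm H_C$ were known, the matched subspace detector \cite{scharf} would remove the clutter by projection. For Problem \ref{prob}, Shi, Zhang and Wang \cite{szw} estimate the subspace occupied by the $\bm y_t$ and compute the volume spanned by orthonormal bases of this estimate and of $\bm H_S$. Their main result \cite[Theorem 3]{szw}, which also appears as \cite[Theorem 1]{szw2}, gives a sample size at which this volume is probably near zero if the target is present, and near a positive constant if it is not.

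The proof in \cite{szw,szw2} follows each sample eigenvector separately. It replaces the eigenvector errors by their Gaussian limit from \cite{stoica}, proves a concentration inequality for that limit, applies the determinant bounds of \cite{ipsen}, and computes the rank of the unperturbed matrix under each hypothesis. The error made in passing to the limit is not estimated. A later paper \cite{pad}, of which we have seen only the abstract, describes the existing analysis as flawed and proposes a different detector based on principal angles.

The accuracy of the estimated subspace has been studied closely in work on principal component analysis. The basic perturbation argument is due to Davis and Kahan \cite{dk}. Refinements for sample covariance matrices, including bounds that retain the individual eigenvalue gaps, can be found in \cite{kl,rw,jw,eem}. The work closest to ours in method is that of Nadler \cite{nadler}. For a one-dimensional signal, he conditions on the signal coordinate of the data, which makes the signal--noise block of the sample covariance matrix exactly Gaussian.

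In this paper we give a short and complete proof of the theorem of \cite{szw}. Lemma \ref{lem:angle} below is a Davis--Kahan argument, and Lemma \ref{lem:tail} is Nadler's conditioning followed by a Chernoff bound; neither technique is ours. What we add is the observation that the theorem depends on only one angle, and that its sample size is four times what this angle requires to first order. The margin absorbs all higher-order terms, so the limiting eigenvector law, the general determinant bounds and the rank computations can all be dropped.

As for notation, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\bm A\preceq\bm B$ means that $\bm B-\bm A$ is positive semidefinite. The matrices $\bm Q_S$ and $\bm Q_C$ hold orthonormal bases of $\bm H_S$ and $\bm H_C$, and $\PS=\bm I-\bm Q_S\bm Q_S^T$. For a positive semidefinite $\bm A$, we write $s_j(\bm A)$ for the $j$th elementary symmetric function of its eigenvalues, with $s_0=1$.

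Section II collects the linear algebra that we use. Section III describes the detector and states the theorem. Section IV discusses the constants and the noiseless case, and Section V concludes. The whole proof of the theorem is in Appendix A.

\section{Preliminary Background}

\subsection{Eigenvalues and the Largest Principal Angle}

We use two textbook facts. The first is Weyl's inequality \cite[Section 8.1]{gvl}: the $j$th largest eigenvalues of two symmetric matrices $\bm A$ and $\bm B$ differ by at most $\|\bm A-\bm B\|_2$.

For the second, let $[\bm Q,\bm N]$ and $[\hQ,\hN]$ be $n\times n$ orthogonal matrices, where $\bm Q$ and $\hQ$ both have $k$ columns. Put $\bm P=\bm Q\bm Q^T$ and $\hP=\hQ\hQ^T$. Then \cite[Section 2.5]{gvl}
\begin{equation}\label{rho}
\rho:=\|\bm P-\hP\|_2=\|\bm Q^T\hN\|_2 .
\end{equation}
The number $\rho$ is the sine of the largest principal angle between the column spaces of $\bm Q$ and $\hQ$.

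\subsection{The Volume of a Matrix}

The volume of a matrix $\bm X$ is $\Vol(\bm X)=\sqrt{\det(\bm X^T\bm X)}$. Both diagonal blocks of the Gram matrix of $[\hQ,\bm Q_S]$ are identity matrices. Taking the Schur complement of each in turn gives
\begin{equation}\label{schur}
\Vol^2([\hQ,\bm Q_S])=\det\big(\bm Q_S^T(\bm I-\hP)\bm Q_S\big)=\det\big(\hQ^T\PS\hQ\big)\in[0,1].
\end{equation}
The proof in \cite{szw} uses the second determinant under both hypotheses. We use the first when the target is present.

\section{The Volume-Correlation Subspace Detector in Noise}

\subsection{Signal Model and Detector}

We work in the model of \cite[Section IV]{szw}. Let $d_1=\dim\bm H_C\ge1$ and $d_2=\dim\bm H_S\ge1$, so that $n\ge2$. The $\bm y_t$ are independent copies of a random vector $\bm y$ with finite second moments. The noise vectors $\bm w_t\sim\mathcal N(0,\sigma^2\bm I_n)$, with $\sigma>0$, are independent of each other and of the $\bm y_t$. The vector $\bm y$ lies in the \emph{signal subspace}, which is the range of $\mathbb E\{\bm y\bm y^T\}$. This subspace is $\bm H_S\oplus\bm H_C$, of dimension $k=d_1+d_2$, if the target is present, and $\bm H_C$, of dimension $k=d_1$, if it is absent. Let
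\[
\bm R=\mathbb E\{\bm y\bm y^T\}+\sigma^2\bm I_n,\qquad \hR=\frac1m\sum_{t=1}^m\bm r_t\bm r_t^T .
\]
The eigenvalues of $\bm R$ are $\lambda_1\ge\dots\ge\lambda_k>\lambda_{k+1}=\dots=\lambda_n=\sigma^2$. From now on, $[\bm Q,\bm N]$ and $[\hQ,\hN]$ consist of orthonormal eigenvectors of $\bm R$ and $\hR$, in order of decreasing eigenvalue, with ties broken arbitrarily. Thus $\bm Q$ spans the signal subspace.

As in \cite{szw}, the dimension $k$ is taken as given. The detector declares a target when the test quantity
\[
T_m=\frac{1}{\Vol([\hQ,\bm Q_S])}
\]
exceeds a threshold.

\subsection{Main Idea}

The test quantity depends on $\hQ$ only through its column space, and we shall see that both conclusions of the theorem follow from $\rho\le\delta$. Define
\begin{equation}\label{M}
\beta_i=\frac{\lambda_i\sigma^2}{(\lambda_i-\sigma^2)^2}\quad(1\le i\le k),\qquad
M=\sum_{\substack{i,j=1\\ i\ne j}}^{k}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}+(n-k)\sum_{i=1}^k\beta_i .
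\end{equation}
Since $\beta_i=f(\lambda_i/\sigma^2)$ and $f(x)=x/(x-1)^2$ decreases for $x>1$, we have $\beta_1\le\dots\le\beta_k$.

To first order, the subspace error is the block $\bm Q^T\hR\bm N$ with its $i$th row divided by $\lambda_i-\sigma^2$. The squared Frobenius norm of this matrix has mean $(n-k)\sum_i\beta_i/m$, which the sample size of \cite{szw} makes smaller than $(\delta/2)^2$. We need only $\rho\le\delta$, so crude estimates suffice for the fluctuations and for the higher-order terms.

\subsection{Property of the Detector}

Put $\bm A=\bm Q_C^T\PS\bm Q_C$ and $\tau=\Vol([\bm Q_C,\bm Q_S])=\sqrt{\det\bm A}$. Since $\bm H_S\cap\bm H_C=\{0\}$, we have $\tau>0$.

\begin{Theorem}\label{main}
Let $C=50\beta_k/\beta_1$. For any $0<\varepsilon<1$ and $\delta>0$, if
\begin{equation}\label{size}
m\ge\frac{1+\varepsilon}{(\sqrt{1+\delta}-1)^2}\,M,
\end{equation}
then with probability at least $1-\exp(-kn\varepsilon^2/C)$,
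\begin{align}
T_m^{-2}&\le\delta^{d_2}+O(\delta^{d_2+1})&&\text{if the target is present},\label{H1}\\
|T_m^{-2}-\tau^2|&\le s_{d_1-1}(\bm A)\,\delta+O(\delta^2)&&\text{if the target is absent}.\label{H0}
\end{align}
The implied constants depend on the signal model, but not on $m$, $\varepsilon$ or $\delta$.

Moreover, there is $\delta_0>0$, depending only on the signal model, such that if $\delta\le\delta_0$ and \eqref{size} holds, then with probability at least $1-\exp(-kn/C)$ we have, in the two cases respectively,
\begin{equation}\label{sharp}
T_m^{-2}\le\delta^{2d_2},\qquad
|T_m^{-2}-\tau^2|\le\sum_{j=1}^{d_1}s_{d_1-j}(\bm A)\,\delta^j .
\end{equation}
\end{Theorem}

The first paragraph is Theorem 3 of \cite{szw}, with its two cases written together by means of $k$. The constant $C$ is left unspecified there; here it depends only on $\lambda_1/\sigma^2$ and $\lambda_k/\sigma^2$. The second paragraph replaces the exponent $d_2$ by $2d_2$ and removes $\varepsilon$ from the probability.

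The proof uses \eqref{size} only through its consequences
\begin{equation}\label{weak}
m\delta^2\ge4(n-k)\sum_{i=1}^k\beta_i\qquad\text{and}\qquad m\delta^2\ge2kn\beta_1 .
\end{equation}
The theorem therefore holds under \eqref{weak} as well. This covers repeated signal eigenvalues, for which $M$ is infinite and \eqref{size} cannot be met.

\section{Further Discussion}

Nothing in this section is needed for the proof of Theorem \ref{main}.

\subsection{The Constants}

The threshold $\delta_0$ plays the role of the assumption, made in the course of the proof in \cite{szw}, that $m$ is sufficiently large. It can be computed for Gaussian signals, and it can always be removed at the cost of a larger $C$.

\begin{Theorem}\label{const}
(a) If $\bm y$ is a zero-mean Gaussian vector, then in Theorem \ref{main} one may take
\[
\delta_0=\frac{\lambda_k-\sigma^2}{60\lambda_1}\sqrt{\frac{\beta_1}{\log(2C)}},
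\]
which depends only on $\lambda_1/\sigma^2$ and $\lambda_k/\sigma^2$.

(b) For every signal model there is $C'>0$ such that \eqref{sharp} holds with probability at least $1-\exp(-kn/C')$ for all $\delta>0$ and all $m\ge k$ satisfying \eqref{size}.
\end{Theorem}

The proof is in Appendix B. The restriction $m\ge k$ in (b) is natural, since fewer samples do not determine a $k$-dimensional subspace.

Some dependence on the model is unavoidable: $C$ and the constant $K$ implied in \eqref{H0} cannot both be absolute. To see this, fix $\varepsilon$, choose $\delta$ with $\delta+K\delta^2<1/2$, and choose $c>(1+\varepsilon)/(\sqrt{1+\delta}-1)^2$. Take zero-mean Gaussian clutter and no target, with $d_1=1$, $\bm H_S=\bm H_C^\perp$, $\sigma=1$ and $\lambda_1=cn$. Then $\tau=1$, and $M\to1/c$ as $n\to\infty$, so $m=1$ satisfies \eqref{size} for large $n$. But $T_1^{-2}=(\bm Q^T\bm r_1)^2/\|\bm r_1\|_2^2$ converges in distribution to $cg^2/(cg^2+1)$, with $g$ standard normal. Hence \eqref{H0} fails with probability bounded away from zero, whereas $\exp(-n\varepsilon^2/C)\to0$.

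\subsection{The Noiseless Detector}

The first determinant in \eqref{schur} also explains the noiseless results \cite[Theorems 1 and 2]{szw}. Let $\hP$ be the projector onto the span of the samples. Each new sample can only decrease $\bm I-\hP$ in the order $\preceq$, so the volume is nonincreasing. It vanishes exactly when the span contains a nonzero vector of $\bm H_S$. This never happens for samples from $\bm H_C$. By a dimension count, it does happen once there are $d_1+1$ linearly independent samples from $\bm H_S\oplus\bm H_C$.

\section{Conclusion}

The guarantee of Shi, Zhang and Wang follows from a bound on the largest angle between the signal subspace and its estimate. At their sample size, one eigenvector equation and one Chernoff bound give this estimate, with the law of large numbers controlling the remaining terms. No approximation to the distribution of the sample eigenvectors is needed.

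\appendices

\section{Proof of Theorem \ref{main}}

The first lemma passes from the volume to the angle \eqref{rho}. The second passes from the angle to a block of $\hR$, and the third bounds that block.

\begin{Lemma}\label{lem:vol}
If $\rho\le\delta$, then \eqref{sharp} holds.
\end{Lemma}
\begin{IEEEproof}
If the target is present, then $\bm P\bm Q_S=\bm Q_S$. The $d_2$ singular values of $(\bm I-\hP)\bm Q_S=(\bm P-\hP)\bm Q_S$ are therefore at most $\delta$, and by \eqref{schur} their product is $T_m^{-1}$.

If the target is absent, then $\bm P=\bm Q_C\bm Q_C^T$. Let $a_j$ and $\hat a_j$ be the eigenvalues of $\bm A$ and $\hQ^T\PS\hQ$ in decreasing order. Since $\bm X^T\bm X$ and $\bm X\bm X^T$ have the same nonzero eigenvalues, these are also the $d_1$ largest eigenvalues of $\PS\bm P\PS$ and $\PS\hP\PS$. Weyl's inequality gives $|\hat a_j-a_j|\le\delta$. Now expand $T_m^{-2}=\prod_j\big(a_j+(\hat a_j-a_j)\big)$ and subtract $\tau^2=\prod_ja_j$.
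\end{IEEEproof}

If $k=n$ then $\rho=0$, so in the next two lemmas we may assume $k<n$. Put
\[
\bm\Lambda=\Diag(\lambda_1,\dots,\lambda_k),\quad
\bm\Gamma=\bm\Lambda-\sigma^2\bm I_k,\quad
\gamma=\lambda_k-\sigma^2,\quad
\bm E=\hR-\bm R,\quad
\bm L=\bm\Gamma^{-1}\bm Q^T\hR\bm N,
\]
and let $p_m=\Prob\{\|\bm E\|_2>\gamma/10\}$.

\begin{Lemma}\label{lem:angle}
If $\|\bm E\|_2\le\gamma/10$, then $0.8\,\rho\le\|\bm L\|_F$.
\end{Lemma}
\begin{IEEEproof}
The eigenvector equation for $\hN$ reads $(\bm R-\sigma^2\bm I+\bm E)\hN=\hN\bm D$, where $\bm D$ is diagonal and $\|\bm D\|_2\le\|\bm E\|_2$ by Weyl's inequality. Multiply it on the left by $\bm\Gamma^{-1}\bm Q^T$ and write $\bm F=\bm Q^T\hN$. Since $\bm Q^T(\bm R-\sigma^2\bm I)=\bm\Gamma\bm Q^T$, $\hN=\bm Q\bm F+\bm N\bm N^T\hN$ and $\bm Q^T\bm E\bm N=\bm\Gamma\bm L$, we obtain
\[
\bm F=\bm\Gamma^{-1}\big(\bm F\bm D-\bm Q^T\bm E\bm Q\bm F\big)-\bm L\bm N^T\hN .
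\]
Now $\|\bm F\|_2=\rho$ and $\|\bm\Gamma^{-1}\|_2=1/\gamma$, so $\rho\le0.2\,\rho+\|\bm L\|_F$.
\end{IEEEproof}

\begin{Lemma}\label{lem:tail}
If $m\delta^2\ge4(n-k)\sum_i\beta_i$, then $\Prob\{\rho>\delta\}\le\exp\big(-m\delta^2/(50\beta_k)\big)+p_m$.
\end{Lemma}
\begin{IEEEproof}
Let $\bm x_t=\bm Q^T\bm r_t$ and $\bm S=\frac1m\sum_t\bm x_t\bm x_t^T=\bm\Lambda+\bm Q^T\bm E\bm Q$. The vectors $\bm z_t=\bm N^T\bm r_t=\bm N^T\bm w_t$ are i.i.d.\ $\mathcal N(0,\sigma^2\bm I_{n-k})$ and independent of all the $\bm x_t$. Given the $\bm x_t$, the $n-k$ columns of $\bm L=\frac1m\sum_t\bm\Gamma^{-1}\bm x_t\bm z_t^T$ are therefore i.i.d.\ $\mathcal N(0,\bm\Sigma)$, with $\bm\Sigma=\frac{\sigma^2}{m}\bm\Gamma^{-1}\bm S\bm\Gamma^{-1}$.

The event $\mathcal G=\{\bm S\preceq1.1\bm\Lambda\}$ depends only on the $\bm x_t$, and it occurs whenever $\|\bm E\|_2\le\gamma/10$. On $\mathcal G$ we have $\bm\Sigma\preceq\frac{1.1}{m}\Diag(\beta_1,\dots,\beta_k)$. With $h=2m/(9\beta_k)$, the eigenvalues $\mu_i$ of $\bm\Sigma$ then satisfy $2h\mu_i\le1/2$ and $2(n-k)\sum_i\mu_i\le0.55\,\delta^2$. The chi-square moment generating function and the inequality $(1-v)^{-1/2}\le e^v$ for $0\le v\le1/2$ give, on $\mathcal G$,
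\[
\mathbb E\big\{e^{h\|\bm L\|_F^2}\,\big|\,\bm x_1,\dots,\bm x_m\big\}
=\prod_{i=1}^k(1-2h\mu_i)^{-(n-k)/2}\le e^{0.55h\delta^2}.
\]
By Lemma \ref{lem:angle} and Markov's inequality,
\[
\Prob\{\rho>\delta\}-p_m\le\Prob\big(\mathcal G\cap\{\|\bm L\|_F^2>0.64\,\delta^2\}\big)
\le e^{-0.09h\delta^2},
\]
and $0.09h=m/(50\beta_k)$.
\end{IEEEproof}

We can now prove the theorem. Since $\sqrt{1+\delta}-1\le\delta/2$, condition \eqref{size} gives $m\delta^2\ge4M$. By \eqref{M}, $M\ge(n-k)\sum_i\beta_i$. Also, $M$ is a sum of $k(n-1)$ values of the decreasing function $f$ at eigenvalue ratios in $(1,\lambda_1/\sigma^2]$, so $M\ge k(n-1)\beta_1\ge kn\beta_1/2$. This proves \eqref{weak}.

Put $u=\exp(-kn/C)$. By \eqref{weak} and Lemma \ref{lem:tail}, $\Prob\{\rho>\delta\}\le u^2+p_m$. The weak law of large numbers, applied to the entries of $\hR$, gives $p_m\to0$. Choose $m_0>0$ such that $p_m\le u-u^2$ for all $m\ge m_0$. Then, under \eqref{weak},
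\begin{equation}\label{final}
\Prob\{\rho\le\delta\}\ge1-u\qquad\text{whenever } m\ge m_0 .
\end{equation}
Let $\delta_0=\min\{1,\sqrt{2kn\beta_1/m_0}\}$. If $\delta\le\delta_0$, then \eqref{weak} forces $m\ge m_0$, so Lemma \ref{lem:vol} yields \eqref{sharp} with probability at least $1-u\ge1-\exp(-kn\varepsilon^2/C)$. As $\delta\le1$ and $s_j(\bm A)\le\binom{d_1}{j}$, this gives \eqref{H1} with no remainder and \eqref{H0} with remainder $2^{d_1}\delta^2$. If $\delta>\delta_0$, then \eqref{H1} and \eqref{H0} hold surely with remainders $(\delta/\delta_0)^{d_2+1}$ and $(\delta/\delta_0)^2$, because their left sides are at most $1$. This completes the proof.

\section{Proof of Theorem \ref{const}}

(a) We use the following bound \cite[Theorem II.13]{ds}. If $\bm G$ is an $m\times n$ matrix of independent standard normal variables, $m\ge n$ and $t>0$, then with probability at least $1-2e^{-t^2/2}$ all singular values of $\bm G$ are within $\sqrt n+t$ of $\sqrt m$.

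For Gaussian data, $\bm E$ has the law of $\bm R^{1/2}(\bm G^T\bm G/m-\bm I)\bm R^{1/2}$. Let $b=\gamma/(30\lambda_1)$, $m\ge4n/b^2$ and $t=b\sqrt m/2$. On the event above, this matrix has norm at most $\lambda_1(2b+b^2)\le\gamma/10$, so $p_m\le2e^{-mb^2/8}$. Take $m_0=8kn\log(2C)/b^2$. Since $kn\ge2$ and $C\ge50$, for $m\ge m_0$ we get
\[
p_m\le2(2C)^{-kn}\le(2C)^{-kn/2}\,C^{-1}\le u\,(1-e^{-2/C})\le u-u^2 .
\]
For this $m_0$, the number $\sqrt{2kn\beta_1/m_0}$ equals the stated $\delta_0$, which is less than $1$.

(b) For $m\ge m_0$, \eqref{final} and Lemma \ref{lem:vol} apply with no restriction on $\delta$. For each of the finitely many $m$ with $k\le m<m_0$, \eqref{weak} forces $\delta>\delta_0$. Consider a data matrix $[\bm r_1,\dots,\bm r_m]$ whose columns span the signal subspace. At this matrix $\rho=0$, and $\rho$ is continuous there because the $k$ leading eigenvalues of $\hR$ are positive and the others vanish. The Gaussian noise gives the data an everywhere positive density, so $\pi_m=\Prob\{\rho\le\delta_0\}>0$. Choose $C'\ge C$ so large that $1-\exp(-kn/C')\le\pi_m$ for all these $m$, and apply Lemma \ref{lem:vol}.

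\end{document}
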